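# Recursive Polyhedral Approximation of Two-Stage Robust Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage robust linear programs with $m$ uncertain covering rows, nonnegative costs and righthand sides, and recourse matrices of arbitrary sign. For a budget of uncertainty $\Gamma$, the known polynomial-time guarantees are of order $\min\{\Gamma,m/\Gamma\}$. We introduce a Recursive Polyhedral Approximation (RPA), which derives its polytopes from the constraint matrices. For every fixed depth $r$ it runs in deterministic polynomial time. Up to logarithmic factors in the input size, its approximation factor is $\max\{\Gamma^{1-1/r},(\Gamma^{r-1}m)^{1/(2r+1)}\}$. This lowers the exponent of $m$ for every $\Gamma=m^\alpha$ with $0<\alpha<2/3$. At $\Gamma=\sqrt m$ it drops from $1/2$ to $3/10$. We also prove lower bounds, which assume the randomized Exponential Time Hypothesis and use additional rows without uncertainty. They show that our exponent is optimal on infinitely many intervals of budgets, and within $1/20$ of optimal in between. If the budgeted set may carry packing side constraints, we determine the optimal exponent for every rational $\alpha\in(0,1)$.

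**Keywords:** Two-Stage Robust Optimization · Budgeted Uncertainty · Linear Programming · Approximation Algorithm · Hardness of Approximation

## 1 Introduction

A two-stage robust solution consists of a decision $x$, fixed in advance, and a recourse $y$, chosen after an adversary has revealed a scenario $h\in\mathcal U$. The most common scenario set is the budgeted set [3]
$$\mathcal U_\Gamma=\Big\{h\in[0,1]^m \;\Big|\; \sum_i h_i\le\Gamma\Big\},\qquad 1\le\Gamma\le m .$$
It has too many vertices to be handled one by one, so approximation methods replace it by simpler sets.

The General Polyhedral Approximation (GPA) of Grunau, Niemann and Stiller [10] solves the problem on several polytopes and adds up multiples of the first-stage solutions. On $\mathcal U_\Gamma$ it achieves the factor $\Gamma/\Lambda$ with $\binom m\Lambda$ scenarios. The single all-ones scenario gives $m/\Gamma$. In polynomial time, GPA therefore gains a constant factor over $\min\{\Gamma,m/\Gamma\}$. Its polytopes depend only on $\mathcal U$. We show that polytopes adapted to the instance gain a power of $m$.

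**Our Results.** We consider problem (1) below, which contains the model of [10]. The notation $\tilde O$ hides powers of the logarithm of the input size. RPA of any fixed depth $r\ge1$ runs in deterministic polynomial time and has the following guarantees.

- For $\mathcal U=\mathcal U_\Gamma$, its factor is $\tilde O\big(\max\{\Gamma^{1-1/r},(\Gamma^{r-1}m)^{1/(2r+1)}\}\big)$ (Theorem 2).
- For every packing polytope $\mathcal U\subseteq\mathcal U_\Gamma$ that is given by inequalities and contains the unit vectors, its factor is $\tilde O\big(\Gamma^{(r-1)/(r+1)}m^{2/((r+1)(r+2))}\big)$ (Theorem 3).

At depth one both bounds equal $\tilde O(m^{1/3})$. The recursion is what makes them sensitive to the budget. Greater depth improves the first bound polynomially for all $\Gamma=m^\alpha$ with $\alpha<2/3$, and the second for all $\alpha<1/2$.

Theorem 4 gives lower bounds for rational $\alpha$, under the randomized Exponential Time Hypothesis (ETH) and with certain rows allowed. With the right depth, the second bound has the optimal exponent for every budget. The first has the optimal exponent for $\alpha\in[\frac38,\frac37]$, for $\alpha\in[\frac4{15},\frac4{13}]$, and on infinitely many further intervals. Between these intervals a gap remains. It is largest at $\Gamma=\sqrt m$, where the optimal exponent lies between $1/4$ and $3/10$.

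**Related Work.** Bertsimas and Goyal [2] prove an $O(\sqrt m)$ bound for affine policies with a nonnegative first-stage matrix. Ben-Tal, El Housni and Goyal [1] introduced domination by a simplex. Thomä, Walther and Schiffer [18] sharpened its guarantee to $\Gamma(m-1)/(m+\Gamma(\Gamma-2))$ for integer budgets and to $2\sqrt m+1$ for general sets. For recourse of arbitrary sign we know of no earlier polynomial-time guarantee with a smaller exponent than these.

For nonnegative recourse matrices, polylogarithmic factors are known [6, 7], as is a nearly logarithmic lower bound [8]. Those analyses also use randomly rounded scenarios. The recent method of Xu and Jiang [19] converges to the optimum, at a rate that depends on the mixing of a Markov chain on the scenarios. Extracting scenarios from an affine solution, and using both together, appears in [9, 11].

Several of our tools are borrowed. Lemma 1 keeps the linear part of a function of independent random bits, as in Pisier's lifting of Rademacher series [17]. Its main estimate is a version of Chang's level-one inequality, see [13]. Lemma 3 approximates the classical proportionally fair point. The gadget in Lemma 4 follows the gap constructions from error-correcting codes in [15, 16], with an encoding by curves as in [5].

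**Notation.** We write $[m]=\{1,\dots,m\}$ and $t^+=\max\{t,0\}$. The unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors hold entrywise.

## 2 Recursive Polyhedral Approximation (RPA)

This section describes the method and proves a general guarantee, which the next two sections evaluate. The problem is
$$
\begin{aligned}
z^*=\min_{x\ge0}\ & c^Tx+\max_{h\in\mathcal U}\ \min_{y\ge 0}\ d^Ty\\
\text{s.t. }& Ax+By\ge h,\qquad Cx+Dy\ge b .
\end{aligned}\tag{1}
$$
It has $m$ uncertain rows, $p$ certain rows and $n_2$ recourse variables. The data are rational, $b,c,d\ge0$, and the matrices may have any signs. We assume that (1) is feasible. The set $\mathcal U\subseteq[0,1]^m$ is a polytope that contains all $e_i$ and is down-monotone, that is, $0\le h'\le h\in\mathcal U$ implies $h'\in\mathcal U$.

Put $M=n_2+m+p+1$ and $L=\lceil\ln M\rceil$. For a cost bound $z$, the *slack vector*
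$$s(x,y,z,h)=\big(y,\ Ax+By-h,\ Cx+Dy,\ z-c^Tx-d^Ty\big)\in\mathbb R^M$$
is linear in $(x,y,z,h)$. It omits $b$, which is dealt with in the last step of the method.

Under an affine policy, each slack is an affine function of $h$. We will require each slack to decrease noticeably in only a few coordinates. Given $g\in\mathcal U$, call $f(h)=f_0+\sum_if_ih_i$ *$g$-admissible* if $f_0\ge0$ and there is $u\in[0,1]^m$ with
$$f_i\ge-f_0u_i\ \ (i\in[m]),\qquad \sum_ig_iu_i^2\le2L .$$
The permitted vectors $u$ form a convex set, so the $g$-admissible functions form a convex cone. We relax admissibility to linear constraints with auxiliary variables $\rho_i,\tau_i$:
$$
\begin{gathered}
0\le\rho_i\le f_0,\qquad f_i\ge-\rho_i,\qquad \sum_ig_i\tau_i\le2Lf_0,\\
\tau_i\ge2\theta\rho_i-\theta^2f_0\quad\text{for }\theta\in\{0,\tfrac1m,\dots,1\}.
\end{gathered}\tag{2}
$$
An admissible function satisfies (2) with $\rho_i=f_0u_i$ and $\tau_i=f_0u_i^2$. Conversely, take a solution of (2) and let $u=\rho/f_0$, or $u=0$ if $f_0=0$. The grid point $\theta$ nearest to $u_i$ gives $\tau_i\ge f_0(u_i^2-1/(4m^2))$. Hence
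$$u\in[0,1]^m,\qquad\sum_ig_iu_i^2\le3L,\qquad f(h)\ge f_0(1-u^Th)\ \text{ for all }h\ge0.\tag{3}$$

RPA works on a tree whose nodes at level $k$ are the sequences $\nu\in[M]^k$. The children of $\nu$ are $\nu j$ for $j\in[M]$. Every node has a *center* $g^\nu\in\mathcal U$. The rule that chooses the centers is left open for now.

**Definition 1 (RPA of depth $r$).** Choose the center $g^\emptyset$ of the root. For $k=0,\dots,r-1$ do the following.

1. Minimize $z_k$ over a common $x_k\ge0$ and affine maps $y^\nu(\cdot)$, $\nu\in[M]^k$. The constraint is that every entry of $s(x_k,y^\nu(h),z_k,h)$, as a function of $h$, satisfies (2) with $g=g^\nu$.
2. Let $u^{\nu j}$ be the vector (3) of the $j$-th entry at node $\nu$, and put
$$\mathcal P^\nu=\{h\ge0\mid (u^{\nu j})^Th\le1\ \text{ for all }j\in[M]\}.$$
3. Choose the center $g^{\nu j}$ from $g^\nu$ and $u^{\nu j}$.

Finally, solve (1) with the centers of all nodes at levels $0,\dots,r$ as the only scenarios. Call the first-stage solution $x_r$ and its value $z_r$.

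By (3), the policy $y^\nu$ has nonnegative slacks on $\mathcal P^\nu$. The vectors $u^{\nu j}$ thus record where this policy can fail, and the children will concentrate on those rows. RPA solves $r+1$ linear programs over $O(M^r)$ nodes. For fixed $r$ and a polynomial-time center rule, it runs in polynomial time.

To bound the costs, let $\gamma(h)=\min\{t\ge0\mid h\in t\,\mathcal U\}$. On $\mathbb R^m_+$ this function is convex, positively homogeneous and monotone, and $\gamma(e_i)\le1$. For $g\in\mathcal U$, let $\xi\in\{0,1\}^m$ have independent entries with means $g_i/2$. We fix $\kappa\ge1$ such that $\mathbb E\gamma(\xi)\le\kappa$ for every $g\in\mathcal U$.

**Lemma 1.** *All programs in Definition 1 have optimal solutions. Their values satisfy $z_k\le4\kappa z^*$ for $k<r$, and $z_r\le z^*$.*

*Proof.* The last program is a relaxation of (1). All values are nonnegative, because the slacks at $h=0$ are nonnegative and $c,d\ge0$. Let $(x^*,y^*(\cdot))$ be optimal for (1). It suffices to find, for any $g\in\mathcal U$, an affine map $y(\cdot)$ for which all entries of $s(4\kappa x^*,y(h),4\kappa z^*,h)$ are $g$-admissible.

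*Construction.* Let $\pi=g/2$ be the mean of $\xi$. For a function $F$ on $\{0,1\}^m$, let $\partial_iF$ be the expectation of $F$ with $\xi_i$ set to one, minus its expectation with $\xi_i$ set to zero.

Put $T(h)=(x^*,y^*(h),z^*,h)$ for $h\in\mathcal U$. Since $b\ge0$, we have $s(T(h))\ge0$. Define $\Theta(\xi)=\gamma(\xi)\,T(\xi/\gamma(\xi))$ for $\xi\neq0$, and $\Theta(0)=0$. Let $h^j$ maximize $s_j(T(h))$ over the finite set consisting of $0$ and the points $\xi/\gamma(\xi)$. With $\kappa'=3\kappa-2\mathbb E\gamma\ge\kappa$, set
$$\widetilde\Theta(h)=2\,\mathbb E\Theta+\sum_ih_i\,\partial_i\Theta+\frac\kappa M\sum_jT(h^j)+\Big(\kappa'-\sum_ih_i\,\partial_i\gamma\Big)T(0).$$
The first and third components of $\Theta(\xi)$ are $\gamma(\xi)x^*$ and $\gamma(\xi)z^*$, and the last is $\xi$. Therefore
$$\widetilde\Theta(h)=(4\kappa x^*,\ y(h),\ 4\kappa z^*,\ h+\bar h)$$
with an affine map $y(\cdot)$ and a constant $\bar h\ge0$. Deleting $\bar h$ adds nonnegative constants to the slacks.

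Fix $j$, and write $F=s_j(\Theta(\xi))$ and $F^*=s_j(T(h^j))$. Then $0\le F\le F^*\gamma(\xi)$. With $a=2\mathbb EF+\kappa F^*/M$, the $j$-th slack equals
$$\Big[a+\sum_ih_i\,\partial_iF\Big]+s_j(T(0))\Big[\kappa'-\sum_ih_i\,\partial_i\gamma\Big]\tag{4}$$
plus a nonnegative constant. We show that both brackets are admissible.

*The first bracket.* If $a=0$, then $F\equiv0$ and there is nothing to prove. Otherwise put $u_i=(-\partial_iF)^+/a$. Since $-\partial_iF\le\mathbb E[F\mid\xi_i=0]\le2\mathbb EF$, we have $u_i\le1$. Let
$$Z=-\sum_iu_i(\xi_i-\pi_i),\qquad\sigma^2=\sum_i\pi_i(1-\pi_i)u_i^2 .$$
We claim that $\sigma^2\le L/2$, and may assume $\sigma>0$. The identity $\mathbb E[F\cdot(\xi_i-\pi_i)]=\pi_i(1-\pi_i)\partial_iF$ gives $\mathbb E[FZ]=a\sigma^2$.

For $\lambda\ge0$, the second derivative of $\ln\mathbb Ee^{-\lambda\xi_i}$ is the variance of a bit with mean at most $\pi_i\le1/2$. It is thus at most $\pi_i(1-\pi_i)$, and so $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$. Choose $t=\sigma\sqrt{2L}$ and $\lambda=t/\sigma^2$. Then
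$$\mathbb E(Z-t)^+\le\frac{\mathbb Ee^{\lambda(Z-t)}}{\lambda}\le\frac{t\,e^{-L}}{2L}\le\frac t{2M}.$$
Harris' inequality [12] states that an increasing and a decreasing function of independent bits have nonpositive covariance. Applying it to $\gamma$ and $(Z-t)^+$ yields
$$a\sigma^2\le t\,\mathbb EF+F^*\,\mathbb E[\gamma\cdot(Z-t)^+]\le t\,\mathbb EF+\frac{\kappa F^*t}{2M}=\frac{at}2 .$$
This proves the claim, and hence $\sum_ig_iu_i^2\le4\sigma^2\le2L$.

*The second bracket.* Put $u_i=\partial_i\gamma/\kappa'$. Monotonicity and subadditivity of $\gamma$ give $u_i\in[0,1]$. If $\xi$ has $l\ge1$ ones, then the vectors $\xi-e_i$ with $\xi_i=1$ have average $(1-1/l)\xi$. By convexity,
$$\sum_{i:\,\xi_i=1}\big(\gamma(\xi)-\gamma(\xi-e_i)\big)\le\gamma(\xi).$$
Taking expectations gives $\sum_i\pi_i\partial_i\gamma\le\kappa$. Hence $\sum_ig_iu_i^2\le2\sum_i\pi_iu_i\le2\le2L$. ∎

As in GPA, we now add up the first-stage solutions. Call $w\in\mathbb R^m_+$ *compatible* if $w^Th\le1$ holds on every $\mathcal P^\nu$ and at every center.

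**Theorem 1.** *Let $\beta\ge1$ satisfy $w^Th\le\beta$ for all compatible $w$ and all $h\in\mathcal U$. Then $\hat x=\beta\sum_{k=0}^rx_k$ is feasible for (1), and its worst-case cost is at most $(4\kappa r+1)\beta z^*$.*

*Proof.* Let $\mathcal S_k$ be the set of all $h\in\mathbb R^m$ for which some $y$ satisfies $s(x_k,y,z_k,h)\ge0$. For $k=r$ we also require $Cx_r+Dy\ge b$. Each $\mathcal S_k$ is a polyhedron that is closed under decreasing entries. For $k<r$ it contains the sets $\mathcal P^\nu$ of level $k$, and $\mathcal S_r$ contains all centers. In particular each $\mathcal S_k$ contains $0$, so the polyhedron $\mathcal S=\mathcal S_0+\dots+\mathcal S_r$ contains each $\mathcal S_k$.

Suppose that some $h\in\mathcal U$ lies outside $\beta\mathcal S$. Then there is $w\neq0$ with $w^Th>\beta\max_{h'\in\mathcal S}w^Th'$, and $w\ge0$ because $\mathcal S$ is closed downwards. The maximum is positive, since $e_i\in\mathcal P^\emptyset$ for all $i$. Scaling it to one makes $w$ compatible, which contradicts the choice of $\beta$.

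Thus every $h\in\mathcal U$ equals $\beta\sum_kh^k$ with $h^k\in\mathcal S_k$. Let $y_k$ be a recourse that witnesses $h^k\in\mathcal S_k$, and put $\hat y=\beta\sum_ky_k\ge0$. Then $A\hat x+B\hat y\ge h$ and $C\hat x+D\hat y\ge\beta b\ge b$. The cost is at most $\beta\sum_kz_k$, and Lemma 1 finishes the proof. ∎

Given $\hat x$ and $h$, a recourse at least as good as $\hat y$ is found by solving the second-stage linear program.

The next lemma reduces the task of bounding $\beta$ to a calculation with scalars. A *test* at level $k$ is a family of vectors $f^\nu\in\mathbb R^m_+$, $\nu\in[M]^k$, with $\|f^\nu\|_1\le1$.

**Lemma 2.** *Let $w$ be compatible, let $h\in\mathcal U$, and let $v=w^Th>0$. For any $\eta$ tests, there are a row $i$ with $w_ih_i>0$ and a path $\nu_0,\dots,\nu_r$ from the root with the following properties. The products $\Pi_k=\prod_{l=1}^ku^{\nu_l}_i$ satisfy $1=\Pi_0\ge\dots\ge\Pi_r>0$. Each of the tests, if its level is $k$, satisfies*
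$$v\,f_i^{\nu_k}\,w_i^{k-1}\le\eta\,h_i\,\Pi_k.\tag{5}$$

*Proof.* For each node $\nu$ at a level less than $r$, we have $\max\{w^Th'\mid h'\in\mathcal P^\nu\}\le1$. Duality gives numbers $\lambda^{\nu j}\ge0$ with $\sum_j\lambda^{\nu j}\le1$ and $\sum_j\lambda^{\nu j}u^{\nu j}\ge w$.

Draw $i$ with probability $w_ih_i/v$. Then walk down from the root, moving from $\nu$ to $\nu j$ with probability proportional to $\lambda^{\nu j}u_i^{\nu j}$. This probability is at most $\lambda^{\nu j}u_i^{\nu j}/w_i$. The pair $(i,\nu_k)$ therefore has probability at most
$$\frac{h_i\,\Pi_k}{v\,w_i^{k-1}}\prod_{l=1}^k\lambda^{\nu_l}.$$
The products $\prod_l\lambda^{\nu_l}$ sum to at most one over the nodes of level $k$. Hence, for each test, the nonnegative variable $vf_i^{\nu_k}w_i^{k-1}/(h_i\Pi_k)$ has expectation at most one. For some outcome of positive probability, the sum of these $\eta$ variables is at most $\eta$. This outcome has the stated properties. ∎

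We will use $\eta=r+3$ tests. Two kinds are common to both applications. If $\mathcal U\subseteq\mathcal U_\Gamma$, then $h/\Gamma$ is a test at level $0$. By compatibility, $f^\nu_i=w_ig^\nu_i$ is a test at any level $k$. Writing $g_k=g_i^{\nu_k}$ and using $h_i\le1$, we obtain from (5)
$$w_i\ge\frac v{\eta\Gamma},\tag{6}$$
$$v\,g_k\,w_i^k\le\eta\,\Pi_k.\tag{7}$$

## 3 Redistributing the Budget of Uncertainty

For $\mathcal U_\Gamma$, every child can spend the full budget on the rows that its vector $u^{\nu j}$ singles out.

**Definition 2 (Budget policy).** For $\mathcal U=\mathcal U_\Gamma$, choose the centers
$$g^\emptyset=\frac\Gamma m\mathbf 1,\qquad g_i^{\nu j}=\min\Big\{1,\ \frac{\Gamma}{3L}\,g_i^\nu\,(u_i^{\nu j})^2\Big\}.$$

By (3), these points belong to $\mathcal U_\Gamma$.

**Theorem 2.** *For $\mathcal U=\mathcal U_\Gamma$ and every fixed $r\ge1$, the budget policy is a deterministic polynomial-time approximation for (1) with factor*
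$$O(r^2)\cdot\max\Big\{\Gamma^{1-1/r},\ \big(L^r\,\Gamma^{r-1}m\big)^{1/(2r+1)}\Big\}.$$

*Proof.* Since $\gamma(\xi)\le1+\|\xi\|_1/\Gamma$, we can take $\kappa=3/2$. Let $w$ be compatible, let $h\in\mathcal U_\Gamma$, and let $v=w^Th>0$. We apply Lemma 2 with the tests for (6), for (7) at $k=0,\dots,r$, and with $f^\nu_i=w_ih_i/v$ at level $r$. The last test gives
$$w_i^r\le\eta\,\Pi_r.\tag{8}$$
If $g_0,\dots,g_k$ are all less than one, then Definition 2 gives
$$g_k=\frac\Gamma m\Big(\frac\Gamma{3L}\Big)^k\Pi_k^2.\tag{9}$$

*Case 1: $g_k=1$ for some $k<r$.* By (7), $vw_i^k\le\eta$. With (6) this gives $v\le\eta\Gamma^{k/(k+1)}\le\eta\Gamma^{1-1/r}$.

*Case 2: $g_k<1$ for all $k<r$, and $g_r=1$.* Multiply (7) for $k=r-1$ and $k=r$. Using $\Pi_r\le\Pi_{r-1}$ and (9), we get
$$v^2w_i^{2r-1}\le\frac{\eta^2\Pi_{r-1}^2}{g_{r-1}}=\frac{\eta^2(3L)^{r-1}m}{\Gamma^r}.$$
By (6), $v^{2r+1}\le\eta^{2r+1}(3L)^{r-1}\Gamma^{r-1}m$.

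*Case 3: $g_k<1$ for all $k\le r$.* Multiply (7) for $k=r$ with (8). By (9),
$$v\,w_i^{2r}\le\frac{\eta^2\Pi_r^2}{g_r}=\frac{\eta^2(3L)^rm}{\Gamma^{r+1}}.$$
By (6), $v^{2r+1}\le\eta^{2r+2}(3L)^r\Gamma^{r-1}m$.

Since $\eta=r+3\le2^{2r+1}$, in all cases
$$v\le2(r+3)\max\Big\{\Gamma^{1-1/r},\ \big((3L)^r\Gamma^{r-1}m\big)^{1/(2r+1)}\Big\}.$$
Round this bound up to an integer $\beta$ and apply Theorem 1. ∎

The logarithmic factor in Theorem 2 is at most $\sqrt L$ at every depth. For $\Gamma=\sqrt m$, depth two gives $O(m^{3/10}L^{2/5})$.

## 4 Budgets with Side Constraints

We now allow further packing constraints, such as separate budgets for groups of rows:
$$\mathcal U=\{h\in[0,1]^m\mid Gh\le\mathbf 1\}\subseteq\mathcal U_\Gamma,\qquad G\in[0,1]^{J\times m}.\tag{10}$$
The side constraints may keep a child from spending the full budget on its rows. We use the following centers instead.

**Lemma 3.** *Given $\omega\in\mathbb R^m_+$ with $\|\omega\|_1\le1$, one can compute in polynomial time a point $g\in\mathcal U$ with $g>0$ and $\sum_i\omega_ih_i/g_i\le2$ for all $h\in\mathcal U$.*

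*Proof.* Start with $a=\mathbf 1\in m\,\mathcal U$. After $t$ steps, put $g=a/(m+t)\in\mathcal U$ and find a vertex $h$ of $\mathcal U$ that maximizes $\sum_i\omega_ih_i/g_i$. Stop if the maximum is at most $2$. Otherwise add $h$ to $a$.

Since $h_i/a_i\le1$, such a step increases $\sum_i\omega_i\ln a_i$ by at least
$$\ln2\cdot\sum_i\frac{\omega_ih_i}{a_i}>\frac{2\ln2}{m+t}\ge\frac43\ln\frac{m+t+1}{m+t}.$$
This potential starts at zero and is at most $\ln(m+t)$ after $t$ steps. Hence $\frac43\ln\frac{m+t}m\le\ln(m+t)$, which gives $m+t\le m^4$. ∎

**Definition 3 (Balanced policy).** Let $g^\nu$ be the point of Lemma 3 for the weights $\omega^\nu$, where
$$\omega^\emptyset=\frac1m\mathbf 1,\qquad\omega_i^{\nu j}=\frac{g_i^\nu\,(u_i^{\nu j})^2}{3L}.$$

By (3), these weights satisfy $\|\omega^\nu\|_1\le1$.

**Theorem 3.** *For $\mathcal U$ as in (10) and every fixed $r\ge1$, the balanced policy is a deterministic polynomial-time approximation for (1) with factor*
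$$O\big(r^2\log(J+2)\big)\cdot\Gamma^{\frac{r-1}{r+1}}\,\big(L^rm\big)^{\frac2{(r+1)(r+2)}}.$$

*Proof.* We have $\gamma(\xi)\le\max\{1,\max_l(G\xi)_l\}$. Each $(G\xi)_l$ is a sum of independent variables in $[0,1]$ with total mean at most $1/2$, so $\mathbb Ee^{(G\xi)_l}\le e^{(e-1)/2}<e$. By Jensen's inequality, we can take $\kappa=1+\ln(J+1)$.

Let $w$ be compatible, let $h\in\mathcal U$, and let $v=w^Th>0$. Apply Lemma 2 with the tests for (6), for (7) at $k=r$, and with $f_i^\nu=\omega_i^\nu h_i/(2g_i^\nu)$ at each level $k=0,\dots,r$. The latter are tests by Lemma 3. With $\omega_k=\omega_i^{\nu_k}$, they give
$$v\,\omega_k\,w_i^{k-1}\le2\eta\,g_k\,\Pi_k,\qquad k=0,\dots,r.$$
Multiply these $r+1$ inequalities and (7) for $k=r$. Definition 3 gives
$$\prod_{k=0}^r\omega_k=\frac{\Pi_r^2\,g_0\cdots g_{r-1}}{(3L)^rm},$$
so all $g_k$ and the factor $\Pi_r^2$ cancel. The remaining $\Pi_k$ are at most one. With $E=(r+2)(r-1)/2\ge0$, we obtain
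$$v^{r+2}w_i^E\le2^{r+1}\eta^{r+2}(3L)^rm .$$
Now insert (6) and put $\Delta=E+r+2=(r+1)(r+2)/2$. Since $2^{r+1}3^r\le3^\Delta$,
$$v\le3(r+3)\,\Gamma^{E/\Delta}(L^rm)^{1/\Delta}.$$
Round this bound up to an integer $\beta$ and apply Theorem 1. ∎

For $\Gamma=m^\alpha$, Theorem 3 gives the exponent
$$\varphi(\alpha)=\frac{r-1}{r+1}\,\alpha+\frac2{(r+1)(r+2)}\qquad\text{for }\ \frac2{r+3}\le\alpha\le\frac2{r+2},\ \ r\ge1,$$
and $\varphi(\alpha)=1/3$ for $\alpha\ge2/3$. The formulas agree at common endpoints.

## 5 The Limits of Polynomial-Time Approximation

The randomized ETH states that no bounded-error algorithm decides 3-SAT in time $2^{o(N_0)}$. By the sparsification lemma [14], $N_0$ may be taken to be the number of clauses.

**Theorem 4.** *Assume the randomized ETH. Fix a rational $\alpha\in(0,1)$ and constants $\varepsilon,a>0$. Consider instances of (1) of input size $S$ with $\Gamma=m^\alpha$, where certain rows are allowed. In each of the following cases, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible first-stage solution within a factor $O(m^{\mu-\varepsilon}\log^aS)$ of the optimum.*

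*(a) $\mathcal U=\mathcal U_\Gamma$ and $\mu=\min\{\frac{n\alpha}{n+1},\frac{1-\alpha}n\}$, for any integer $n\ge1$.*

*(b) $\mathcal U$ is of the form (10) and $\mu=\varphi(\alpha)$.*

We use Dinur's quasi-linear PCP theorem [4]. It provides a constant $\delta>0$ and a polynomial-time reduction from 3-SAT with $N_0$ clauses to a 3-CNF formula $\Phi$ with at most $N=N_0(\log N_0)^{O(1)}$ variables and clauses. In the *yes case*, $\Phi$ is satisfiable. In the *no case*, every assignment violates at least a $\delta$ fraction of the clauses. A bounded-error algorithm that distinguishes the two cases in time $2^{O(N^{0.9})}$ would refute the randomized ETH.

Throughout this section, $N$ is large, $m=N^{O(1)}$, and $s=\lceil N^{1/3}\rceil$. A *description* of a polytope is a linear system that may use auxiliary variables. We first build a gadget and then nest it inside itself.

**Lemma 4.** *There is a set $\Sigma$ with $\log|\Sigma|=O(N^{2/3}\log N)$ such that, for every $K\le m$, one can construct in time $2^{O(N^{2/3}\log^2N)}$ a description of a polytope $\mathcal Y_K$ with the following properties. Its points are families $(y_k)_{k\in[K]}$ with $y_k\in\mathbb R_+^\Sigma$ and $\|y_k\|_1\le1$, and it contains $0$.*

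*(i) In the yes case, it contains a point in which every $y_k$ is a unit vector.*

*(ii) In the no case, $\sum_k\sum_{\sigma\in\Lambda_k}y_k(\sigma)\le s$ for all $y\in\mathcal Y_K$ and all lists $\Lambda_k\subseteq\Sigma$ with $|\Lambda_k|\le2m$.*

*Proof.* Take a prime field $\mathbb F$ with $m<|\mathbb F|\le2m$, and regard $[K]$ as a subset of $\mathbb F$. Arrange the variables of $\Phi$ in an array with $s$ rows and $\lceil N/s\rceil$ columns. A matrix over $\mathbb F$ of this shape is read as an assignment, with nonzero entries meaning true. Let $\Sigma=\mathbb F^{\lceil N/s\rceil}$.

For a matrix $X$ with rows $X_1,\dots,X_s$, put $X(k)=\sum_lk^{l-1}X_l$. By interpolation, the values $X(k)$ at any $s$ distinct points can be prescribed freely, and they determine $X$.

Let $T=\lfloor s\ln(2m^2)/\delta\rfloor+1$. A *check* $R$ is a $T$-tuple of clauses. We write $|_R$ for the restriction to the at most $3T$ columns that contain its variables. A *view* of $R$ is an $s$-row matrix $V$ on these columns that satisfies all clauses of $R$. Introduce variables $\zeta_R(V)\ge0$, and define $\mathcal Y_K$ by $y\ge0$ and
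$$\sum_V\zeta_R(V)\le1,\qquad\sum_{\sigma:\ \sigma|_R=\rho}y_k(\sigma)=\sum_{V:\ V(k)=\rho}\zeta_R(V)$$
for all $R$, all $k$, and all row vectors $\rho$ on the columns of $R$. There are at most $N^T$ checks, each with at most $(2m)^{3Ts}$ views. This gives the size bound.

For (i), take a satisfying matrix $X$. Put unit mass on $X(k)$ in $y_k$, and on $X|_R$ in $\zeta_R$.

For (ii), call $X$ a *candidate* if $X(k)\in\Lambda_k$ for at least $s$ values of $k$. There are at most $(2m^2)^s$ candidates. Each satisfies a random check with probability at most $(1-\delta)^T<(2m^2)^{-s}$. So there is a check $R$ that every candidate violates.

Suppose that a view $V$ of $R$ had $V(k)\in\Lambda_k|_R$ for $s$ values of $k$. Interpolating the corresponding list elements would give a candidate $X$ with $X|_R=V$. This candidate would satisfy $R$, which is impossible. Consequently,
$$\sum_k\sum_{\sigma\in\Lambda_k}y_k(\sigma)\le\sum_V\zeta_R(V)\,\big|\{k\mid V(k)\in\Lambda_k|_R\}\big|\le s.\qquad∎$$

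*Proof of Theorem 4.* In case (b) we may assume $\alpha\le2/3$, since (10) only requires containment in $\mathcal U_\Gamma$. There we let $n=r+1$, where $r$ is the index in the definition of $\varphi(\alpha)$. Thus
$$\frac2{n+2}\le\alpha\le\frac2{n+1},\qquad\mu=\Big(1-\frac2n\Big)\alpha+\frac2{n(n+1)}.$$

*Parameters.* Put $t=\Gamma/m^\mu$, and choose $K_\ell,q_\ell$ for $\ell\in[n]$ as follows.

- In case (a), $K_\ell=m^{\mu/n}$ and $q_\ell=m^\mu$.
- In case (b), $K_1=m^{2/(n+1)-\alpha}$, $K_\ell=t$ for $\ell\ge2$, and $q_\ell=K_1\cdots K_\ell$.

Comparing exponents shows that in both cases
$$1\le K_\ell\le t,\qquad tK_1\cdots K_n=\Gamma,\qquad\Gamma q_1\cdots q_n\le m,$$
with equality in the last relation in case (b). All exponents are rational. Let $N_1$ be the power of two in $[N,2N)$ and put $m=N_1^E$. We choose the constant $E$ so that all parameters are powers of two and $\varepsilon E>n+a+1$.

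*The polytope.* Define index sets and label sets by
$$I_0=[t],\quad I_\ell=[K_\ell]\times I_{\ell-1},\qquad Q_0=\{*\},\quad Q_\ell=[q_\ell]\times Q_{\ell-1}.$$
For each $\ell$ and each $\sigma\in\Sigma$, draw an independent uniformly random map $\chi^\ell_\sigma:I_{\ell-1}\to[q_\ell]$. For $k\in[K_\ell]$, let $\iota_{k\sigma}$ be the linear embedding that sends coordinate $(i,o)\in I_{\ell-1}\times Q_{\ell-1}$ to coordinate $((k,i),(\chi^\ell_\sigma(i),o))\in I_\ell\times Q_\ell$. Starting from $\mathcal W_0=[0,1]^{I_0\times Q_0}$, let
$$\mathcal W_\ell=\Big\{\sum_{k,\sigma}y_k(\sigma)\,\iota_{k\sigma}(w^{k\sigma})\ \Big|\ y\in\mathcal Y_{K_\ell},\ w^{k\sigma}\in\mathcal W_{\ell-1}\Big\}.$$
By induction, $0\in\mathcal W_\ell$, and every $w\in\mathcal W_\ell$ is nonnegative with $\sum_ow(i,o)\le1$ for each $i\in I_\ell$.

To describe $\mathcal W_\ell$, take one copy of the description of $\mathcal W_{\ell-1}$ for each pair $(k,\sigma)$, and multiply its righthand side by $y_k(\sigma)$. This describes $y_k(\sigma)\mathcal W_{\ell-1}$, also when $y_k(\sigma)=0$, because $\mathcal W_{\ell-1}$ is bounded. As $n$ is constant, $\mathcal W_n$ has a description of size $2^{O(N^{2/3}\log^2N)}$. In case (a), pad it with zero coordinates to dimension $m$. We may write
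$$\mathcal W_n=\{w\ge0\mid\exists\,\zeta\ge0:\ H_1w+H_2\zeta\le f\},\qquad f\ge0 .$$

*The instance.* There is one first-stage variable $x$, with cost one. The recourse $y\ge0$ has no cost, and the constraints are
$$H_1^Ty\ge h,\qquad H_2^Ty\ge0,\qquad x-f^Ty\ge0 .$$
By duality, $x$ is feasible if and only if it is at least
$$z^*=\max\{h^Tw\mid h\in\mathcal U,\ w\in\mathcal W_n\}.$$
In case (a) take $\mathcal U=\mathcal U_\Gamma$. In case (b) take $\mathcal U=\{h\ge0\mid\sum_oh(i,o)\le1\text{ for all }i\in I_n\}$. This set has the form (10), since $|I_n|=\Gamma$. In both cases the vertices of $\mathcal U$ are binary.

*The yes case.* By Lemma 4(i) and induction, $\mathcal W_n$ contains a binary vector with exactly one nonzero entry for each $i\in I_n$. This vector also lies in $\mathcal U$, so $z^*\ge\Gamma$.

*A property of the random maps.* Put $\psi=\log_2|\Sigma|+1$. For $Z\subseteq I_{\ell-1}\times[q_\ell]$, let $X_\sigma(Z)$ count the indices $i$ with $(i,\chi_\sigma^\ell(i))\in Z$. Define
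$$\Lambda(Z)=\{\sigma\mid X_\sigma(Z)>\psi+2|Z|/q_\ell\}.$$
The count is a sum of independent bits with total mean $|Z|/q_\ell$. Hence $\mathbb E\,2^{X_\sigma(Z)}\le e^{|Z|/q_\ell}\le2^{2|Z|/q_\ell}$, and $\sigma\in\Lambda(Z)$ has probability at most $2^{-\psi}$.

These events are independent for different $\sigma$. So $|\Lambda(Z)|\ge2m$ has probability at most $(|\Sigma|2^{-\psi})^{2m}=2^{-2m}$. There are at most $2^m$ sets $Z$ for each $\ell$. With probability at least $1-n2^{-m}$, all lists $\Lambda(Z)$ therefore have size less than $2m$. We assume this from now on.

*The no case.* Let $\mathcal H_\ell$ consist of the binary vectors on $I_\ell\times Q_\ell$ with at most $\Gamma$ ones in case (a), and with at most one nonzero entry per index $i$ in case (b). In both cases, every $h\in\mathcal H_\ell$ satisfies $\|h\|_1\le tq_\ell$ and $\iota_{k\sigma}^Th\in\mathcal H_{\ell-1}$. Let
$$t_\ell=\max\{h^Tw\mid h\in\mathcal H_\ell,\ w\in\mathcal W_\ell\}.$$
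Then $t_0\le t$ and $z^*=t_n$.

Fix $\ell\geq1$ and $h\in\mathcal H_\ell$. Let $Z_k$ be the set of pairs $(i,j)$ such that $h((k,i),(j,o))=1$ for some $o$. Then $\sum_k|Z_k|\le tq_\ell$. For every $w'\in\mathcal W_{\ell-1}$,
$$h^T\iota_{k\sigma}(w')\le\min\{t_{\ell-1},\,X_\sigma(Z_k)\}.$$
Use the first bound for $\sigma\in\Lambda(Z_k)$ and the second for all other $\sigma$. Lemma 4(ii) then gives
$$t_\ell\le s\,t_{\ell-1}+K_\ell\psi+2t\le s\,t_{\ell-1}+(\psi+2)t .$$
For large $N$ we have $s+\psi+2\le N$. Therefore $z^*\le N^nt=N^n\Gamma/m^\mu$.

*The gap.* The instance has $\log S=O(N^{2/3}\log^2N)$. In the no case, an algorithm with the stated factor returns
$$x=O(\Gamma m^{-\varepsilon}N^{n+a})=O(\Gamma/N).$$
In the yes case, every feasible $x$ is at least $\Gamma$. The algorithm thus distinguishes the two cases in time $S^{O(1)}=2^{O(N^{0.9})}$, contrary to the randomized ETH. ∎

## 6 Choosing the Best Depth

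For a class of instances with $\Gamma=m^\alpha$, define the *optimal exponent* as the infimum of all $\mu$ for which a randomized polynomial-time algorithm has factor $\tilde O(m^\mu)$.

**Corollary 1.** *Assume the randomized ETH, allow certain rows, and let $\alpha\in(0,1)$ be rational.*

*(i) For sets of the form (10), the optimal exponent is $\varphi(\alpha)$.*

*(ii) For $\mathcal U_\Gamma$, the optimal exponent is $1-\alpha$ if $\alpha\ge2/3$. It is $\frac{n\alpha}{n+1}$ if*
$$\frac{n+1}{n^2+2n}\le\alpha\le\frac{n+1}{n^2+n+1}\qquad\text{for an integer }n\ge1 .$$

*(iii) Every other $\alpha$ satisfies $\frac{r+1}{r^2+r+1}<\alpha<\frac r{r^2-1}$ for some $r\ge2$. There the budget policy of depth $r$ has exponent $\frac{(r-1)\alpha+1}{2r+1}$. This exceeds the optimal exponent for $\mathcal U_\Gamma$ by at most $\frac1{r^2(2r+1)}$.*

*Proof.* Part (i) combines Theorems 3 and 4(b).

For $\alpha\ge2/3$, the all-ones scenario has factor $m/\Gamma$, which matches Theorem 4(a) with $n=1$. On the $n$-th interval of (ii), use Theorem 2 with $r=n+1$. The first term of its maximum has the larger exponent exactly when $\alpha\ge\frac{n+1}{n^2+2n}$. The minimum in Theorem 4(a) equals $\frac{n\alpha}{n+1}$ exactly when $\alpha\le\frac{n+1}{n^2+n+1}$.

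In (iii), the second term of Theorem 2 has the larger exponent. Theorem 4(a) with $n=r-1$ and $n=r$ gives the lower bound $\max\{\frac{(r-1)\alpha}r,\frac{1-\alpha}r\}$. The slope of the upper bound lies between the slopes of these two lines. The difference is therefore largest where they cross, at $\alpha=1/r$, and there it equals $\frac1{r^2(2r+1)}$. ∎

The upper bounds need no complexity assumption. For $\mathcal U_\Gamma$ and every $\alpha<2/3$, depth two gives an exponent below $1/3<1-\alpha$, and any depth $r>1/\alpha$ gives an exponent below $\alpha$. The best depth thus improves on $\min\{\Gamma,m/\Gamma\}$ throughout this range. Table 1 lists some values.

**Table 1.** Exponents of $m$ for $\Gamma=m^\alpha$.

| $\alpha$ | $\mathcal U_\Gamma$: earlier [1, 10, 18] | $\mathcal U_\Gamma$: RPA (depth) | $\mathcal U_\Gamma$: lower bound | Sets (10): optimal |
|---|---|---|---|---|
| 1/4 | 1/4 | 7/36 (4) | 3/16 | 3/14 |
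| 3/10 | 3/10 | 9/40 (4) | 9/40 | 37/150 |
| 2/5 | 2/5 | 4/15 (3) | 4/15 | 3/10 |
| 1/2 | 1/2 | 3/10 (2) | 1/4 | 1/3 |
| 3/5 | 2/5 | 8/25 (2) | 3/10 | 1/3 |
| 2/3 | 1/3 | 1/3 (1) | 1/3 | 1/3 |

## 7 Conclusion

RPA keeps the principle of GPA, adding up first-stage solutions of simpler problems, but lets the instance determine those problems. For budgets $\Gamma=m^\alpha$ with $\alpha<2/3$, this turns a constant-factor gain into a polynomial one, up to logarithms of the input size. Under the randomized ETH, the resulting exponents are optimal for all rational $\alpha$ when side constraints are allowed, and on infinitely many intervals for the plain budgeted set.

We have not closed the gaps in Corollary 1(iii), including the one at $\Gamma=\sqrt m$. Our lower bounds use many certain rows and do not cover the case $p=0$. The degree of the running time grows with the depth, and we have not tested the method numerically.
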